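# The Cost of an Unknown Population in Regression with Set-Valued Categorical Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under subset privacy, a respondent reports a set containing his or her categorical predictors. The existing regression risk bound treats the population distribution of the predictors as known. We determine the cost of not knowing it in the model with $d$ predictors, $p$ levels each, and all interactions up to order $s$, when each predictor is hidden among $k\le p/4$ levels. We assume a balanced population, a regression function bounded by the noise standard deviation, and a sample size above an explicit polynomial threshold. For a known population, the minimax risk is of order $k^s$ times the parametric rate. An unknown population adds a term proportional to the squared signal bound, with factor $k^{\min(2s,d)}$ under the best nonadaptive design. For adaptive questions about one predictor at a time, the exponent is $\min(2s-1,d)$. For fixed $d$, this last rate is sharp up to constants when $k$ is proportional to $p$, and up to $(\log p)^5$ in general. Adaptive questions involving several predictors recover the known-population rate for fixed $d$.

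*Key words and phrases:* adaptive design, discrepancy, minimax lower bound, set-valued data, subset privacy

## 1. Introduction

A survey can protect a sensitive categorical value by recording only a set that contains it. Wang and Ding (2021) formalized this idea as subset privacy, and Wang, Ding and Yang (2023) developed regression for such data. Their subset least squares estimator has risk $O(q/n)$, where $q$ is the number of coefficients. When each of $d$ predictors is reported as a set of $k$ levels, the constant in their bound contains the factor $k^d$. The bound is proved for a known population distribution $w$. For unknown $w$ they suggest substituting a root-$n$ consistent estimate, and their simulations show some loss from doing so.

We ask how far the factor $k^d$ can be reduced by any estimator and any design. Consider a model with interactions up to order $s$ and with signal comparable to the noise. Under the assumptions of Section 2 and for large $n$, the optimal exponent of $k$ is $s$ when $w$ is known. When $w$ is unknown, it is as follows.

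| | Nonadaptive | Adaptive |
|---|---|---|
| Product sets | $\min(2s,d)$ | $\min(2s-1,d)$ |
| General sets | $\min(2s,d)$ | $s$ |

The adaptive column treats $d$ as fixed, and its upper entry holds up to logarithms unless $k$ is proportional to $p$. That entry is our main result. For $d\ge 2s$, adaptive questions about individual predictors save exactly one power of $k$, whatever the interaction order.

The closest earlier results concern linear regression with covariates observed with probability $\rho$. Wang et al. (2019) found that an unknown covariance changes a factor $\rho^{-1}$ into $\rho^{-2}$, and proved a lower bound for one coefficient. Risebrow and Berrett (2026) proved matching bounds for the whole vector. These are analogues of our nonadaptive result at $s=1$, for a given missingness mechanism. Our bounds cover every interaction order and optimize over the mechanism.

Adaptivity is known to help under local differential privacy (Kasiviswanathan et al., 2011; Dagan and Feldman, 2020). Amorino and Gloter (2023) study separate privatization of each coordinate, and Auddy, Cai and Chakraborty (2026) study interaction in private regression with features split between parties. To our knowledge, the exponent $2s-1$ has no counterpart in this literature.

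## 2. Problem Formulation

### 2.1 Model

**Notation.** Let $\Omega=[p]^d$, and let $u$ be the uniform distribution on $\Omega$. The inner product and norm of $L^2(u)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $|\cdot|$ is the Euclidean norm of a vector. For $a\subseteq\Omega$, $E_a$ and $\mathrm{pr}_a$ refer to $X$ uniform on $a$. We write $\lesssim$, $\gtrsim$ and $\asymp$ for comparisons up to constants.

For $R\subseteq[d]$, let $\mathcal H_R$ be the space of functions of $x_R$ that average to zero over each coordinate in $R$. These spaces are orthogonal and span $L^2(u)$. The projection $\Pi_R$ onto $\mathcal H_R$ satisfies $\|\Pi_Rg\|_\infty\le2^{|R|}\|g\|_\infty$. Every orthonormal basis $(e_l)$ of $\mathcal H_R$ satisfies $\sum_l e_l(x)^2=(p-1)^{|R|}=\dim\mathcal H_R$ for all $x$.

Fix $1\le s\le d$. The model of order $s$ and its dimension are
$$
V=\bigoplus_{|R|\le s}\mathcal H_R,\qquad q=\sum_{j=0}^s\binom dj(p-1)^j .
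$$
The additive, quadratic and saturated models have $s=1$, $2$ and $d$. The respondents hold independent copies of $(X,Y)$, with $X\sim w$ and $Y=f(X)+\epsilon$.

**Assumption 1 (Boundedness).** *The noise is independent of $X$, with mean zero and variance $\sigma^2$. For given $0<K\le\sigma$ and $C>1$,*
$$
f\in\mathcal F=\{g\in V:\|g\|_\infty\le K\},\qquad \max_xw(x)\le C\min_xw(x).
$$

### 2.2 Subset Generating Process

A *conditional design* (Wang and Ding, 2021) is a family of weights $\mu_a\ge0$, $a\subseteq\Omega$, with $\sum_{a\ni x}\mu_a=1$ for every $x$. Given $(X,Y)$, the reported set $A$ equals $a$ with probability $\mu_a\mathbb 1_{X\in a}$. The collector observes $(A,Y)$. Note that $\sum_a\mu_au(a)=1$.

Throughout, $k$ is an integer with $2\le k\le p/4$.

**Definition 1 (Spread set).** *A nonempty set $a$ is $k$-spread if $\mathrm{pr}_a(X_R=z)\le k^{-|R|}$ for all $R\subseteq[d]$ and $z\in[p]^R$.*

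The term is borrowed from combinatorics (Alweiss et al., 2021). A rectangle $a_1\times\cdots\times a_d$ is $k$-spread exactly when every side has at least $k$ elements. Every set with $u(a)\ge k/p$ is also $k$-spread.

**Definition 2 (Protocol).** *A protocol gives respondent $i$ a conditional design $\mu^{(i)}$ supported on $k$-spread sets. The designs may depend on a random seed that is independent of the data and available to the estimator. In an adaptive protocol they may also depend on earlier observations, and in a nonadaptive protocol they may not. A protocol is rectangular if it uses only rectangles.*

Rectangular protocols include all questionnaires that ask about one predictor at a time and leave at least $k$ levels of each predictor possible. A question may depend on the same respondent's earlier answers about the predictors.

**Design 1 (Product $k$-card design; Wang, Ding and Yang, 2023).** *Independently for each $j$, report $X_j$ together with $k-1$ other levels chosen uniformly at random, as an unordered set.*

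The *minimax risk* of a class of protocols is
$$
\inf_{\text{protocol},\,\widehat f}\ \sup\ E\{\widehat f(X)-f(X)\}^2 ,
$$
where $X$ is a new draw from $w$ and the supremum is over Assumption 1. When $w$ or some of its marginals are said to be known, the protocol and estimator may depend on them, and we take the worst case over their values.

## 3. Minimax Risks

Write
$$
r=\min(2s,d),\qquad r'=\min(2s-1,d),\qquad
\mathcal R_n(t)=\frac qn\left(\sigma^2k^s+K^2k^t\right).
$$

**Theorem 1.** *Suppose Assumption 1 holds and $n\ge q^7\sigma^2/K^2$. Up to constants depending only on $s$ and $C$:*

*(a) If $w$ is known, the minimax risk is $\mathcal R_n(s)$, whether or not the protocols are adaptive or rectangular.*

*(b) If $w$ is unknown, the minimax risk of nonadaptive protocols, rectangular or not, is $\mathcal R_n(r)$.*

*Design 1 attains both rates.*

Thus, for $K\asymp\sigma$, the factor $k^d$ can be replaced by $k^s$ when $w$ is known. When $w$ is unknown and $d\le2s$, no estimator or nonadaptive design can lower the exponent $d$. This applies in particular to every way of substituting an estimate of $w$ computed from the same data.

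**Theorem 2.** *Suppose Assumption 1 holds, $n\ge q^7\sigma^2/K^2$, and $w$ is unknown. Up to constants depending only on $d$ and $C$:*

*(a) The minimax risk of adaptive rectangular protocols lies between $\mathcal R_n(r')/(\log p)^5$ and $\mathcal R_n(r')$. If $k\ge\delta p$, it is $\mathcal R_n(r')$, with constants also depending on $\delta>0$.*

*(b) The minimax risk of all adaptive protocols is $\mathcal R_n(s)$.*

The upper bounds in both theorems hold for every $n\ge1$. The lower bounds hold even when the noise is known to be $N(0,\sigma^2)$.

**Corollary 1.** *Fix $s$, $d\ge2s$ and $C$. Under Assumption 1, let $K=\sigma=1$, $p\ge8$, $k=\lfloor p/4\rfloor$ and $n\ge q^7$. The minimax risk of rectangular protocols has order*
$$
q^2/n,\qquad q^3/n,\qquad q^{3-1/s}/n
$$
*for known $w$, unknown $w$ without adaptivity, and unknown $w$ with adaptivity, respectively.*

This follows from $q\asymp k^s$. In this setting our adaptive protocol asks one yes/no question per predictor.

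**Example 1 (Additive model).** For $s=1$ and $d\ge2$, an unknown population raises the exponent in the signal term from one to two. Adaptive rectangles bring it back to one.

**Example 2 (Quadratic model).** For $s=2$ and $d\ge4$, the exponent rises from two to four, and adaptive rectangles lower it only to three. For $d=3$, it is three for rectangles with or without adaptivity.

**The lower-bound construction.** Let $f_0$ be a table indexed by the first $s$ predictors, with entries drawn independently from a smooth density $\nu$. For a small interaction $g$ involving other predictors, perturb the regression function and the population together:
$$
f=f_0+g,\qquad w=u\{1+g\cdot(\nu'/\nu)(f_0)\}.
$$
Tilting $\nu$ by its logarithmic derivative translates it to first order, and this cancels the addition of $g$. The idea resembles the non-identifiability in errors-in-variables regression found by Reiersøl (1950).

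The cancellation fails only to the extent that a reported set selects an atypical part of the table. For $d\ge 2s$, a set chosen in advance has mean squared discrepancy $O(k^{-s})$. A rectangle chosen after learning the table can reach about $k^{1-s}$, and no more. This is the one power of $k$ that adaptivity saves.

## 4. Marginal Tables

A collector who does not know $w$ may have published marginal tables. There is a sharp threshold on the order of the tables needed.

**Theorem 3.** *Suppose Assumption 1 holds, $d\ge2s$ and $n\ge q^7\sigma^2/K^2$. Consider nonadaptive protocols. Up to constants depending only on $s$ and $C$, the minimax risk is $\mathcal R_n(s)$ if all $2s$-way marginals of $w$ are known. It is $\mathcal R_n(2s)$ if only the $(2s-1)$-way marginals are known, even when they are all uniform.*

## 5. Concluding Remarks

In the setting studied here, the cost of an unknown population can be removed by $2s$-way tables, or for fixed $d$ by adaptive questions that combine predictors. For $2\le s<d$, adaptive questions about single predictors do not remove it.

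We have not determined the exact logarithmic factor in Theorem 2(a) when $k=o(p)$, or the rates when $K/\sigma$ is large. The sample-size threshold has not been optimized. The adaptive rectangular protocol is obtained by duality, and we make no claim about its running time.

## Supplementary Document

### S1. An information bound

In S1–S3, rescale so that $\sigma=1$ and $K\le1$, and take standard Gaussian noise with density $\phi$. Put
$$
\phi_*(y)=\min_{|t|\le1}\phi(y-t),\qquad
\phi^*(y)=\max_{|t|\le1,\ j\in\{0,1,2\}}|\phi^{(j)}(y-t)| .
$$
The integral $\int(\phi^*)^2/\phi_*$ is finite, since its integrand is $\exp\{-y^2/2+O(1+|y|)\}$.

Let $\mathcal T$ be a nonempty family of $s$-subsets of $[d]$, and let $e=(e_1,\dots,e_m)$ be an orthonormal basis of $\bigoplus_{T\in\mathcal T}\mathcal H_T$. Then $|e(x)|^2=m\le q$. For functions $f_0,h$ on $\Omega$, define
$$
\psi_y=h\,\phi(y-f_0)-\phi'(y-f_0),\qquad
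\mathcal I(a)=\int\frac{|E_a(e\psi_y)|^2}{\phi_*(y)}\,dy .
$$
We combine a bound on the trace of the Fisher information with the van Trees inequality, as Barnes, Han and Özgür (2020) do for communication constraints.

**Lemma 1.** *Let $f_0\in V$ with $\|f_0\|_\infty\le K/2$. Let $h$ be orthogonal to every $e_l$, with $\|h\|_\infty\le H=c_1\sqrt q/K$ for some $c_1\ge1$. Suppose that $n\ge q^7/K^2$ and that, under every $(f,w)$ allowed by Assumption 1, a protocol satisfies*
$$
E\sum_{i=1}^n\sum_a\mu^{(i)}_au(a)\mathcal I(a)\le nm\eta. \tag{1}
$$
*Then every estimator has maximum risk $\gtrsim m/\{n(\eta+q^{-2})\}$, with a constant depending only on $c_1$ and $C$. The maximum may be restricted to admissible pairs of the form*
$$
f_\theta=f_0+g_\theta,\qquad w_\theta=u(1+hg_\theta),\qquad g_\theta=\theta^{\mathrm T}e .
$$

*Proof.* Set $c_0=\min\{1/2,(C-1)/(C+1)\}$ and $\tau=c_0/(Hq)$. For $\theta\in[-\tau/m,\tau/m]^m$, we have $|g_\theta|\le\tau\le K/2$ and $|hg_\theta|\le c_0$. By orthogonality, $w_\theta$ sums to one. Hence Assumption 1 holds.

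Given the seed and the past, $(A_i,Y_i)$ has density $\mu_a^{(i)}u(a)L_a(y;\theta)$, where
$$
L_a(y;\theta)=E_a\{(1+hg_\theta)\phi(y-f_\theta)\}\ge\phi_*(y)/2 .
$$
Moreover,
$$
\nabla_\theta L_a=E_a\big[e\{h\phi(y-f_\theta)-(1+hg_\theta)\phi'(y-f_\theta)\}\big].
$$
The expression in braces differs from $\psi_y$ by at most $(2H+1)\tau\phi^*(y)\le2\phi^*(y)/q$. Therefore
$$
\int\frac{|\nabla_\theta L_a|^2}{L_a}\,dy\lesssim\mathcal I(a)+m/q^2 .
$$
The design weights do not involve $\theta$, and the conditional scores are martingale differences. By (1), the Fisher information $I_n(\theta)$ of the whole experiment has trace $\lesssim nm(\eta+q^{-2})$.

Give the coordinates of $\theta$ independent prior densities $(m/\tau)\cos^2\{\pi mt/(2\tau)\}$. The prior information $I_0$ satisfies
$$
\operatorname{tr}I_0=\pi^2m^3/\tau^2\lesssim mq^5/K^2\le nm/q^2 .
$$
The likelihood is smooth in $\theta$ and the prior vanishes on the boundary. The van Trees inequality (Gill and Levit, 1995) thus gives, for every estimator,
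$$
E|\widehat\theta-\theta|^2\ge\frac{m^2}{E\operatorname{tr}I_n(\theta)+\operatorname{tr}I_0}
\gtrsim\frac m{n(\eta+q^{-2})}.
$$
Take $\widehat\theta_l=\langle\widehat f-f_0,e_l\rangle$. Since $w_\theta\ge u/C$, the prediction loss is at least $|\widehat\theta-\theta|^2/C$. ∎

To bound $\mathcal I(a)$, put
$$
D_T(a,\psi)=\sum_{z\in[p]^T}\{E_a(\psi\mathbb 1_{X_T=z})\}^2 .
$$
The functions $p^{s/2}\mathbb 1_{x_T=z}$ form an orthonormal basis of a space containing $\mathcal H_T$. Also $|\mathcal T|p^s\le2^sm$. Hence
$$
\mathcal I(a)\le\frac{2^sm}{|\mathcal T|}\sum_{T\in\mathcal T}\int\frac{D_T(a,\psi_y)}{\phi_*(y)}\,dy. \tag{2}
$$
Since $q\ge k^s$, the term $q^{-2}$ in Lemma 1 can be dropped whenever $\eta\gtrsim k^{-2s}$. This is the case in every application below.

### S2. Lower bounds in Theorems 1 and 3

**Known population.** Take $f_0=h=0$, so that $w_\theta=u$, and let $\mathcal T$ contain all $s$-subsets. The inequality $\binom dj\le\binom sj\binom ds$ gives $m\ge2^{-s}q$. For every $k$-spread set,
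$$
D_T(a,\psi_y)=\phi'(y)^2\sum_z\mathrm{pr}_a(X_T=z)^2\le\phi^*(y)^2k^{-s}.
$$
So (1) holds for every protocol with $\eta\asymp k^{-s}$, and the minimax risk is
$$
\gtrsim qk^s/n. \tag{3}
$$
Since $K\le1$, this proves every lower bound of order $\mathcal R_n(s)$, including all cases with $d=s$. It also supplies the first term of the other rates. From now on, assume $s<d$.

**The random table.** Let $S=[s]$, and let $\mathcal T$ consist of the $s$-subsets $T$ with $|S\cup T|=r$. We have $|\mathcal T|\ge\binom ds/\binom{2s}s$. Indeed, $|\mathcal T|=\binom{d-s}s$ if $d\ge2s$, and $|\mathcal T|\ge1$ otherwise. Thus $m\asymp q$. No $T\in\mathcal T$ is contained in $S$, so every function of $x_S$ is orthogonal to every $e_l$.

Let $f_0$ be a function of $x_S$ whose $p^s$ values are independent with density
$$
\nu(t)\propto e^{-W(t)},\qquad W(t)=(1-4t^2/K^2)^{-1},\qquad |t|<K/2 .
$$
Set $h=(\nu'/\nu)(f_0)$, and write $\mathsf E$ for expectation over the table. We have $|h|\le4W(f_0)^2/K$, and $\int e^{W/2}\nu$ is an absolute constant. In particular,
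$$
\mathsf E\|h\|_\infty^2\le p^s\,\mathsf Eh^2\lesssim q/K^2. \tag{4}
$$
For each $y$, the $p^s$ entries of $\psi_y$ are independent and identically distributed, with mean
$$
\int\frac{\partial}{\partial t}\{\nu(t)\phi(y-t)\}\,dt=0 .
$$
From $|\psi_y|\le(1+|h|)\phi^*(y)$ and the exponential moment of $W$,
$$
(\mathsf E\psi_y^4)^{1/2}\lesssim\frac{\phi^*(y)^2}{K^2},\qquad
\mathsf E\|\psi_y\|_\infty^2\lesssim\frac{(\log p)^4\phi^*(y)^2}{K^2}. \tag{5}
$$

**Theorem 1(b).** For deterministic weights $\beta$ on $[p]^S$, independence gives
$$
\mathsf E\Big\{\sum_v\beta_v\psi_y(v)\Big\}^2\lesssim\frac{\phi^*(y)^2}{K^2}|\beta|^2. \tag{6}
$$
Fix a $k$-spread set $a$. Apply (6) with $\beta_v=\mathrm{pr}_a(X_S=v,X_T=z)$ and sum over $z$:
$$
\mathsf ED_T(a,\psi_y)\lesssim\frac{\phi^*(y)^2}{K^2}\sum_{z'}\mathrm{pr}_a(X_{S\cup T}=z')^2\le\frac{\phi^*(y)^2}{K^2k^r}.
$$
By (2), $\mathsf E\,\mathcal I(a)\lesssim m/(K^2k^r)$.

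For a nonadaptive protocol, the law of the designs does not depend on $(f,w)$. The left side of (1) therefore has $\mathsf E$-mean $\lesssim nm/(K^2k^r)$. By Markov's inequality, there is a table for which both this quantity and $\|h\|_\infty^2$ are at most three times their means. Lemma 1 and (4) give risk $\gtrsim qK^2k^r/n$. Together with (3), this proves the bound.

**Theorem 3.** Now every $T\in\mathcal T$ is disjoint from $S$. Replace $h$ by
$$
h^\circ=(1-1/p)^{-s}\Pi_Sh .
$$
Then $h^\circ g_\theta\in\bigoplus_{T\in\mathcal T}\mathcal H_{S\cup T}$, so all $(2s-1)$-way marginals of $w_\theta$ are uniform. It remains to check (4) and (6) for $h^\circ$.

As a matrix on $[p]^S$, $\Pi_S$ has constant diagonal $(1-1/p)^s$. Thus $h^\circ=h+Ph$, where $P$ is symmetric, has zero diagonal, and has operator norm at most $2^s$. This gives $\|h^\circ\|_\infty^2\lesssim\sum_vh_v^2$, and hence (4).

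Write $\phi(y-f_0(v))=\bar\phi+\xi_v$ with $\mathsf E\xi_v=0$, and note that $\mathsf Eh_v=0$. The replacement adds to the sum in (6) the quantity
$$
\bar\phi\sum_v(P\beta)_vh_v+\sum_{v\ne v'}\beta_vP_{vv'}\xi_vh_{v'} .
$$
The first term has second moment $\bar\phi^2|P\beta|^2\,\mathsf Eh^2$. In the second, summands with different unordered pairs $\{v,v'\}$ are uncorrelated, so its second moment is at most $2\,\mathsf E\xi^2\,\mathsf Eh^2\sum_{v,v'}\beta_v^2P_{vv'}^2$. Both are $\lesssim\phi^*(y)^2|\beta|^2/K^2$. Thus (6) still holds, and the proof of Theorem 1(b) applies. ∎

### S3. Lower bounds in Theorem 2

Part (b) follows from (3). For part (a), an adaptive collector may learn the table, so we need one table that works for all rectangles at once. The next lemma is a discrepancy bound of Kahane–Salem–Zygmund type (Kahane, 1985).

**Lemma 2.** *Partition $S$ into $I\ne\emptyset$ and $J$. Let $\psi(x,z)$, for $x\in[p]^I$ and $z\in[p]^J$, be independent and identically distributed with mean zero. For a rectangle $a$, write $a_I=\prod_{j\in I}a_j$ and*
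$$
\Delta(a,\psi)=\frac1{|a_J|}\sum_{z\in a_J}\Big\{\frac1{|a_I|}\sum_{x\in a_I}\psi(x,z)\Big\}^2 ,
$$
*where an empty product is a single point. With the maximum taken over $k$-spread rectangles,*
$$
\mathsf E\max_a\Delta(a,\psi)\lesssim(k^{-|I|}+k^{1-s})(\log p)\,\mathsf E\|\psi\|_\infty^2 .
$$
*If $k\ge\delta p$, the factor $(\log p)\,\mathsf E\|\psi\|_\infty^2$ can be replaced by $(\mathsf E\psi^4)^{1/2}$. The constants depend only on $s$ and, in the second case, on $\delta$.*

*Proof.* Replacing each side by a uniformly random $k$-subset cannot decrease the mean of $\Delta$, by Jensen's inequality. So it suffices to consider the $Q=\binom pk^s$ choices of $a_S$ with all sides of size $k$.

The map $\psi\mapsto\max_a\Delta(a,\psi)^{1/2}$ is a seminorm. Symmetrization and Jensen's inequality give
$$
\mathsf E\max_a\Delta(a,\psi)\le2\pi\,\mathsf E\max_a\Delta(a,\gamma\psi),
$$
where $\gamma$ is an independent standard Gaussian array and the product is entrywise. Condition on $\psi$, and define
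$$
F_a(\gamma)^2=\sum_{z\in a_J}\Big\{\sum_{x\in a_I}\gamma(x,z)\psi(x,z)\Big\}^2=k^{s+|I|}\Delta(a,\gamma\psi),
$$
$$
M_1=\max_a\sum_{(x,z)\in a_S}\psi(x,z)^2,\qquad M_2=\max_{a,z}\sum_{x\in a_I}\psi(x,z)^2 .
$$
Each $F_a\ge0$ has mean at most $\sqrt{M_1}$ and Lipschitz constant at most $\sqrt{M_2}$. By Gaussian concentration (Boucheron, Lugosi and Massart, 2013, Theorem 5.6), it exceeds its mean by $t$ with probability at most $\exp\{-t^2/(2M_2)\}$. A union bound and integration give
$$
\mathsf E\max_a\Delta(a,\psi)\lesssim k^{-s-|I|}(\mathsf EM_1+\mathsf EM_2\log Q). \tag{7}
$$
The first claim follows from $M_1\le k^s\|\psi\|_\infty^2$, $M_2\le k^{|I|}\|\psi\|_\infty^2$ and $\log Q\le sk\log p$.

For the second, put $\kappa=(\mathsf E\psi^4)^{1/2}$. Then $\mathsf EM_1\le p^s\kappa$. The full column sums $U_z=\sum_{x\in[p]^I}\psi(x,z)^2$ satisfy
$$
\mathsf EM_2\le\mathsf E\max_zU_z\le p^{|I|}\kappa+\Big(\sum_z\operatorname{var}U_z\Big)^{1/2}\le(p^{|I|}+p^{s/2})\kappa .
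$$
Also $\log Q\le sp$. We have $p^{1+s/2}\le p^s$ if $s\ge2$, and $p^{1+s/2}\le p^{|I|+1}$ if $s=1$. The sum in parentheses in (7) is therefore $\lesssim(p^s+p^{|I|+1})\kappa$. Now use $p\le k/\delta$. ∎

**Theorem 2(a).** Use the random table and the function $h$ of S2. For $T\in\mathcal T$, let $I=S\setminus T$ and $J=S\cap T$, so that $s+|I|=r$. The coordinates are independent under the uniform law on a rectangle. Hence
$$
D_T(a,\psi_y)=\Delta(a,\psi_y)/|a_T|\le k^{-s}\Delta(a,\psi_y).
$$
Combining (2), (5) and Lemma 2,
$$
\mathsf E\max_a\mathcal I(a)\lesssim\frac{m\Lambda}{K^2}(k^{-r}+k^{1-2s})\le\frac{2m\Lambda}{K^2k^{r'}},
$$
where $\Lambda=(\log p)^5$ in general and $\Lambda=1$ if $k\ge\delta p$.

Fix a table for which $\max_a\mathcal I(a)$ and $\|h\|_\infty^2$ are at most three times their means. Since $\sum_a\mu_a^{(i)}u(a)=1$, condition (1) holds for every adaptive rectangular protocol with $\eta\asymp\Lambda/(K^2k^{r'})$. Lemma 1 gives risk $\gtrsim qK^2k^{r'}/(n\Lambda)$, and (3) completes the proof. ∎

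### S4. Upper bounds in Theorems 1 and 3

We return to general $\sigma$ and general noise. Let $e_1,\dots,e_q$ now be an orthonormal basis of $V$, and put $\Phi(x)=\sum_le_l(x)e_l\in V$. Then $\langle\Phi(x),v\rangle=v(x)$ for $v\in V$, and $\|\Phi(x)\|^2=q$.

We use stochastic gradient descent with unbiased gradients built from partial observations, following Cesa-Bianchi, Shalev-Shwartz and Shamir (2011). The next lemma is the standard analysis for a strongly convex objective (Rakhlin, Shamir and Sridharan, 2012).

**Lemma 3.** *Suppose that, for each $g\in\mathcal F$, some possibly randomized design yields from one respondent a statistic $G\in V$ with*
$$
EG=E[\{g(X)-f(X)\}\Phi(X)],\qquad E\|G\|^2\le M .
$$
*Then risk at most $C^3M/n$ is attainable for every $n\ge1$. The protocol is nonadaptive if the design does not depend on $g$.*

*Proof.* Start from $g_1=0$. Let $G_i$ be the statistic for $g_i$ from respondent $i$, and let $g_{i+1}$ be the projection of $g_i-(C/i)G_i$ onto the convex set $\mathcal F$. Since $w\ge u/C$, we have $\langle EG,g-f\rangle\ge\|g-f\|^2/C$. Consequently,
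$$
E\|g_{i+1}-f\|^2\le(1-2/i)E\|g_i-f\|^2+C^2M/i^2 .
$$
The case $i=1$ and induction give $E\|g_{n+1}-f\|^2\le C^2M/n$. Finally, $w\le Cu$. ∎

Use Design 1, and put $\lambda=(p-k)/\{k(p-1)\}\ge1/(2k)$. For a centered function $v$ of one coordinate,
$$
E(E_Av\mid X=x)=\frac1k\Big(1-\frac{k-1}{p-1}\Big)v(x)=\lambda v(x).
$$
Taking products gives the multiplier $\lambda^{|R|}$ on $\mathcal H_R$. For any $v$, the statistic
$$
\mathcal Uv(A)=\sum_R\lambda^{-|R|}E_A(\Pi_Rv)
$$
therefore has conditional mean $v(X)$. If $X\sim u$, then $X$ is uniform on $A$ given $A$, and so
$$
E\{\mathcal Uv(A)\}^2=E\Big\{\mathcal Uv(A)\sum_R\lambda^{-|R|}\Pi_Rv(X)\Big\}=\sum_R\lambda^{-|R|}\|\Pi_Rv\|^2 .
$$
Under $w$, this second moment is at most $C$ times larger.

Take
$$
G=\sum_l\{\mathcal U(ge_l)(A)-Y\,\mathcal Ue_l(A)\}e_l .
$$
It has the mean required in Lemma 3. Each $ge_l$ has interaction order at most $r$, and $\sum_l\|ge_l\|^2\le qK^2$. Since $E(Y^2\mid X,A)\le\sigma^2+K^2$,
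$$
E\|G\|^2\le2Cq\{K^2(2k)^r+(\sigma^2+K^2)(2k)^s\}.
$$
Lemma 3 gives the rate $\mathcal R_n(r)$.

If the $r$-way marginals of $w$ are known, replace $\mathcal U(ge_l)(A)$ by its expectation, which they determine. The factor $(2k)^r$ then disappears, giving $\mathcal R_n(s)$. This proves the upper bounds in Theorems 1 and 3. ∎

### S5. Upper bounds in Theorem 2

Partition $[p]$ into blocks with sizes in $[4k,8k)$. First ask which block contains each $X_j$. The answers identify a box $B=B_1\times\cdots\times B_d$. If $p<8k$, there is only one box and this step is unnecessary.

A *sign product* on $B$ is a function $b(x)=\prod_jb_j(x_j)$ with $b_j:B_j\to\{-1,1\}$. For a function $\Psi$ on $B$ with values in $\mathbb R$ or $V$, define the norm
$$
N(\Psi)=\min\Big\{\sum_b\|\xi_b\|:\Psi(x)=\sum_b\xi_b\,b(x)\text{ for all }x\in B\Big\},
$$
where the sums run over sign products. Since sign products are closed under multiplication, $N(g\Psi)\le N(g)N(\Psi)$ for scalar $g$.

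**Lemma 4.** *Given $X\in B$, one randomized yes/no question per predictor yields a statistic with conditional mean $\Psi(X)$ and norm at most $2^dN(\Psi)$. The reported set is a $k$-spread rectangle.*

*Proof.* Assume $\Psi\ne0$. Take an optimal representation, and draw $b$ with probability $\|\xi_b\|/N(\Psi)$. Independently for each $j$, choose two disjoint $k$-subsets of $B_j$ uniformly at random. Overwrite $b_j$ by $1$ on the first and by $-1$ on the second, and call the result $b_j'$.

Each sign now occurs at least $k$ times, and $E(b_j'\mid b)=\alpha_jb_j$ with $\alpha_j=1-2k/|B_j|\ge1/2$. Ask for each $b_j'(X_j)$, and return
$$
N(\Psi)\frac{\xi_b}{\|\xi_b\|}\prod_j\frac{b_j'(X_j)}{\alpha_j}.
$$
This statistic has the stated mean and norm bound. ∎

The random choices for all boxes can be made before the interview. The possible reported sets then partition $\Omega$, which is a conditional design with weight one on each cell.

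**Lemma 5.** *If $\Psi$ depends only on $x_R$, then*
$$
N(\Psi)\le(8k)^{|R|/2}\max_x\|\Psi(x)\|. \tag{8}
$$
*If in addition $\Psi$ is scalar and $R\ne\emptyset$, then*
$$
N(\Psi)\le(24k)^{(|R|-1)/2}\max_x|\Psi(x)|. \tag{9}
$$

*Proof.* Let the values $b_j(z_j)$, $j\in R$, be independent uniform signs. Put $b=\prod_{j\in R}b_j$ and $\xi=\sum_{z\in B_R}\Psi(z)b(z)$. Then $\Psi(x)=E\{\xi b(x)\}$ and $E\|\xi\|^2=\sum_z\|\Psi(z)\|^2$. Since $N(\Psi)\le E\|\xi\|$, this proves (8).

Inequality (9) is a dual form of the mixed-norm inequality of Littlewood (1930) and Bohnenblust and Hille (1931). We include the argument. Label $R=\{1,\dots,\ell+1\}$. The norm dual to $N$ on arrays $t$ indexed by $B_R$ is
$$
N^*(t)=\max_b\Big|\sum_xt(x)b(x)\Big| .
$$
Choose $b_2,\dots,b_{\ell+1}$ at random, and put
$$
Z(x_1)=\sum_{x_2,\dots,x_{\ell+1}}t(x)\prod_{j\ge2}b_j(x_j).
$$
The fourth moment of a Rademacher sum is at most three times its squared variance. Applying this once per coordinate, with Minkowski's inequality, gives $EZ^4\le3^\ell(EZ^2)^2$. Hölder's inequality then gives $E|Z|\ge3^{-\ell/2}(EZ^2)^{1/2}$.

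Choose $b_1(x_1)$ to be the sign of $Z(x_1)$. By the Cauchy–Schwarz inequality,
$$
N^*(t)\ge\sum_{x_1}E|Z(x_1)|\ge3^{-\ell/2}\sum_{x_1}|t(x_1,\cdot)|\ge(24k)^{-\ell/2}\sum_x|t(x)| .
$$
Since $N(\Psi)=\max_{t\ne0}\sum_xt(x)\Psi(x)/N^*(t)$, this proves (9). ∎

**Theorem 2(a).** Write $\Phi(x)=\sum_{|R|\le s}\Pi_R\{\Phi(x)\}$. The term indexed by $R$ depends only on $x_R$ and has norm at most $\sqrt q$. By (8), $N(\Phi)^2\lesssim qk^s$.

For $g\in\mathcal F$, apply (9) to each nonconstant component $\Pi_Rg$. This gives $N(g)^2\lesssim K^2k^{s-1}$, and therefore $N(g\Phi)^2\lesssim qK^2k^{2s-1}$. Applying (8) with $R=[d]$ also gives $N(g\Phi)^2\lesssim qK^2k^d$. Thus, on every box,
$$
N(g\Phi)^2\lesssim qK^2k^{r'}.
$$

Toss a fair coin. On heads, let $G$ be twice the statistic of Lemma 4 for $g\Phi$. On tails, let $G$ be $-2Y$ times the statistic for $\Phi$. Then $G$ has the mean required in Lemma 3, and
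$$
E\|G\|^2\lesssim q\{K^2k^{r'}+(\sigma^2+K^2)k^s\}.
$$
Lemma 3 gives the rate $\mathcal R_n(r')$.

**Theorem 2(b).** Define $N'$ as $N$ was defined, but allow every function $b:B\to\{-1,1\}$. Then $N'(\Phi)\le N(\Phi)$. Also $N'(g)\le K$, because a cube is the convex hull of its vertices. Hence $N'(g\Phi)^2\lesssim qK^2k^s$.

In Lemma 4, overwrite $b$ by $1$ and $-1$ on two disjoint random subsets of $B$ of size $\lceil|B|/4\rceil$, and ask for the single value $b'(X)$. The overwriting multiplies the mean by $1-2\lceil|B|/4\rceil/|B|\ge1/4$, and we divide by this factor. Each reported set $a$ contains at least a quarter of $B$. For $R\ne\emptyset$,
$$
\mathrm{pr}_a(X_R=z)\le4(4k)^{-|R|}\le k^{-|R|},
$$
so $a$ is $k$-spread. The same coin toss now gives $E\|G\|^2\lesssim q(\sigma^2+K^2)k^s$, and Lemma 3 completes the proof. ∎
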